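# On the number of guillotine stages needed in soft rectangle packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangular region is to be partitioned into $n$ rectangles of given areas. We ask how much is lost when only $k$ stages of guillotine cuts are allowed, and show that for the sum of the perimeters the answer follows the inverse Ackermann hierarchy. In a square region, the worst-case ratio to the unrestricted optimum is $(1+o(1))\frac{\ln n}{6\ln\ln n}$ with two stages and $\frac13(\log^*n-\log^*\log^*n)+O(1)$ with three. We determine this ratio up to an additive constant for every $k\ge3$ and every region. With $\alpha(n)-3$ stages it tends to infinity, with $\alpha(n)-1$ stages it is bounded, and $\alpha(n)+O_\varepsilon(1)$ stages come within a factor $1+\varepsilon$ of the best guillotine layout. In contrast, a bounded loss requires only two stages for the largest perimeter, and $n-1$ stages for the largest aspect ratio in a square.

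**Keywords.** Soft rectangle packing, multistage guillotine cuts, worst-case analysis, inverse Ackermann function.

## 1 Introduction

Consider a region of length $L_1$ and height $L_2$, and areas $a_1\ge\dots\ge a_n>0$ with sum $L_1L_2$. A *layout* is a partition of the region into axis-parallel rectangles with these areas. A *$k$-stage* layout is produced by $k$ rounds of edge-to-edge cuts. The first stage cuts the region horizontally into layers, the second cuts each layer vertically, and the direction keeps alternating. A piece may be left uncut at any stage. A layout is *guillotine* if it is $k$-stage for some $k$.

Bui, Vidal and Hà (2018) studied two-stage layouts under three objectives: the sum of the perimeters (PERI-SUM), the largest perimeter (PERI-MAX), and the largest aspect ratio (ASPECT-RATIO). They take the number of stages as given. We ask what this restriction costs, and what each further stage gains.

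Our main subject is PERI-SUM. The *cost* of a layout is the sum of its half-perimeters. Let $P_k$, $P_G$ and $P^*$ be the optimal costs over $k$-stage, guillotine and arbitrary layouts, respectively. For a fixed region, the *price of $k$ stages* is
$$\rho_k(n)=\sup\{P_k/P^*:\ \text{instances with at most } n \text{ rectangles}\}.$$
The shape of the region enters through
$$d=\min(L_1,L_2),\qquad D=\max(L_1,L_2),\qquad Q=D+2d,\qquad \gamma=L_1/Q .$$
For a square, $\gamma=1/3$.

**Definition 1** (Ackermann hierarchy). For integers $x\ge0$, let $A_2(x)=2^x$. For $k\ge3$, let $A_k(0)=1$ and $A_k(x+1)=A_{k-1}(A_k(x))$. Set
$$\alpha_k(y)=\min\{x: A_k(x)\ge y\},\qquad \alpha(n)=\min\{k\ge3:\alpha_k(n)\le3\}.$$

Thus $\alpha_3=\log^*$, $\alpha_4=\log^{**}$, and $\alpha$ is the inverse Ackermann function. Our main results, Theorems 5 and 6, state that
$$\rho_2(n)=(\gamma+o(1))\frac{\ln n}{2\ln\ln n},\qquad \rho_k(n)=\gamma\big(\alpha_k(n)-\alpha_k(\alpha_k(n))\big)+O(1)\quad(k\ge3),$$
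where the $O(1)$ term is bounded independently of $k$ and $n$. Hence no fixed number of stages guarantees a constant ratio, and every additional stage moves the loss down one level of the hierarchy. Theorem 7 shows that $\alpha(n)+O(1)$ stages are necessary and sufficient to come within any fixed factor $C>1$ of $P_G$. Section 6 treats the other two objectives.

## 2 Applications and related work

**Soft rectangle packing.** In the land-allocation model of Bui et al. (2018), the first-stage cuts are tracks crossing a field, and the sum of the perimeters measures wasted land. In the work of Beaumont et al. (2001, 2002), the same sum measures communication in parallel matrix multiplication. Beaumont et al. proved that the unrestricted problem is NP-hard and that the two-stage problem is polynomial. Bui et al. reduced the two-stage running time to $O(n\log n)$.

Two kinds of guarantee relative to $P^*$ are known. For two-stage layouts of a square, Beaumont et al. gave a ratio of order $\sqrt{a_1/a_n}$. Constant ratios come from recursive cutting with no limit on the number of stages: $1.25$ in Nagamochi and Abe (2007), and $1.203$ in a preprint of Mohammadi and Behroozi (2023). We know of no earlier determination of the growth of $\rho_k(n)$ for any $k\ge2$.

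**Stages for rigid rectangles.** Multistage cutting goes back to Gilmore and Gomory (1965). For strip packing, Seiden and Woeginger (2005) showed that the asymptotic price of two, three and four stages is unbounded, $1.691\ldots$ and $1$, respectively. Theirs is the closest precedent for our question. A bounded number of stages also approximates guillotine bin packing arbitrarily well (Bansal et al., 2005). For guillotine knapsack, a ratio below $2$ needs a number of stages logarithmic in the side of the knapsack (Khan et al., 2021). An iterated logarithm appears in the different problem of separating many rectangles of a given packing by guillotine cuts (Gajjala et al., 2026).

**Inverse Ackermann trade-offs.** Similar trade-offs between depth and size are known for range queries (Yao, 1982; Alon and Schieber, 1987) and for stabbing interval chains (Alon et al., 2008). Our construction borrows from this literature the idea of using blocks that are as large as one level less can handle. Our lower bound iterates a pigeonhole argument, in the spirit of the large sets of Ketonen and Solovay (1981). No theorem from these four papers is used.

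## 3 α(n) stages suffice for PERI-SUM

We use the following elementary properties of Definition 1. Each $A_k$ is strictly increasing, $A_k(1)=2$, $A_k(2)=4$, and $A_k(x)\ge2^x$. Consequently, for $k\ge3$ and $y\ge1$,
$$A_{k+1}(3)=A_k(4),\qquad \alpha_k(y)\le\lceil\log_2y\rceil,\qquad \alpha_k(2^y)\le\alpha_k(y)+1. \tag{1}$$

Call $s_i=\sqrt{a_i}$ the *size* of rectangle $i$. For a set $S$ of rectangles, write $a(S)=\sum_{i\in S}a_i$ and $\sigma(S)=\sum_{i\in S}s_i$. The sum of all sizes is denoted by $\sigma$.

**Lemma 1.** We have $P^*\ge2\sigma$ and $P^*\ge L_1+L_2$. If $n\ge3$, then $P^*\ge Q+a_3/D$.

*Proof.* Rectangle $i$ has half-perimeter at least $2s_i$. The sum of the lengths is the integral, over all vertical lines, of the number of rectangles met, and similarly for the heights. This gives the first two bounds.

If $n\ge3$, a layout cannot contain both a rectangle of full length and one of full height. By symmetry, assume that none has full height. Then the lengths sum to at least $2L_1$.

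Both sides of each of the three largest rectangles are at least $a_3/D$. If one of these three does not have full length, the horizontal lines through it meet at least two rectangles, so the heights sum to at least $L_2+a_3/D$. Otherwise, the lengths sum to at least $3L_1\ge2L_1+a_3/D$. In both cases the cost is at least $2L_1+L_2+a_3/D\ge Q+a_3/D$. ∎

Let $P_k(S,w)$ be the optimal $k$-stage cost of $S$ in a box with sides $w$ and $a(S)/w$, when the first-stage cuts have length $w$. It is non-increasing in $k$. Boxes with the same $w$ can be stacked, and the first stage can be skipped. Hence, for disjoint $S$ and $S'$,
$$P_k(S\cup S',w)\le P_k(S,w)+P_k(S',w),\qquad P_k(S,w)\le P_{k-1}(S,a(S)/w). \tag{2}$$

**Lemma 2.** If all sizes in $S$ are at most $s$, then for every $\tau>0$,
$$P_2(S,w)\le|S|\,(\tau+s^2/w)+a(S)/\tau+w .$$

*Proof.* Add the rectangles to a layer one by one, and start a new layer as soon as the height reaches $\tau$. Every layer has height at most $\tau+s^2/w$, and there are at most $a(S)/(w\tau)+1$ layers. A layer of height $t$ with $m$ rectangles costs $mt+w$. ∎

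This construction is efficient for rectangles of similar size, but each range of sizes pays the extra term $w$. Further stages allow many ranges to share one thin layer, in which the cuts are much shorter.

**Definition 2** (Classes). Two rectangles are in the same *class* if their values of $\lceil\log_4s_i\rceil$ agree. Let $r(S)$ be the number of classes that meet $S$.

List these classes by decreasing size. If all sizes in $S$ are at most $s$, then
$$\text{the sizes in the $e$-th class of $S$ are at most }4^{2-e}s. \tag{3}$$

Put $\mu_2(r)=r$, and $\mu_k(r)=\alpha_k(r)$ for $k\ge3$.

**Lemma 3.** Fix an integer $p\ge1$ and let $c_q=2+7/p+p^22^{4-q}$. Let $q\ge2$ be an integer, let $S$ be non-empty, and write $r=r(S)$ and $h=a(S)/w$.

(a) For $k\ge2$,
$$P_k(S,w)\le c_q\,\sigma(S)+p^2\big[(\mu_k(r)+q)\,w+h\big].$$

(b) For $k\ge3$, if all sizes in $S$ are at most $4^{-q}w$, then
$$P_k(S,w)\le c_q\,\sigma(S)+p^2\big[\alpha_k(q+r)-\alpha_k(q+1)+1\big]\,w .$$

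*Proof.* We treat subsets of $S$ separately and stack them by (2). Two estimates come first.

*Large rectangles.* Call $i$ large if $\xi=s_i/w>1/p$, and give it a layer of its own. We have $1+\xi^2\le2\xi+p^2\xi^2$. Indeed, if $\xi\ge1/2$ then $1\le2\xi$, and otherwise $\xi^2\le2\xi$ and $1\le p^2\xi^2$. The layer therefore costs $w(1+\xi^2)\le2s_i+p^2a_i/w$. In total, the large rectangles cost at most twice the sum of their sizes plus $p^2h$.

*One class.* Let $C$ consist of rectangles of one class, none of them large. Split $C$ into at most $p$ subsets in which the sizes differ by a factor of at most $4^{1/p}\le1+3/p$. Apply Lemma 2 to each subset, with $s=\tau$ equal to its largest size. Since $s\le w/p$ and $(1+3/p)(1+1/p)\le1+7/p$, we obtain
$$P_2(C,w)\le(2+7/p)\,\sigma(C)+pw. \tag{4}$$

These two estimates prove (a) for $k=2$. We continue by induction on $k$, for all $q$ simultaneously.

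*Part (a) for $k-1$ implies part (b) for $k$.* Number the classes of $S$ from $q+1$ to $q+r$ by decreasing size. By (3), the sizes in class $j$ are at most $4^{2-j}w$. Group the classes according to the value of $\alpha_k(j)$. There are at most $\alpha_k(q+r)-\alpha_k(q+1)+1$ groups, and each will form one layer.

Let $G$ be the set of rectangles in the group with $A_k(x-1)<j\le A_k(x)$, and let $u=\max(q,A_k(x-1))$. All classes of $G$ have $j\ge u+1$, so the height of its layer satisfies
$$t=a(G)/w\le4^{1-u}\sigma(G).$$
Moreover, $r(G)\le A_k(x)\le A_{k-1}(u)$. This gives $\mu_{k-1}(r(G))\le2^u$, both for $k=3$ and for $k>3$. Apply (2), and then (a) with parameters $k-1$ and $q+1$. Since $q+1\le2^u$,
$$
\begin{aligned}
P_k(G,w)&\le c_{q+1}\sigma(G)+p^2\big[(2^u+q+1)\,t+w\big]\\
&\le\big(c_{q+1}+p^22^{3-u}\big)\sigma(G)+p^2w\ \le\ c_q\,\sigma(G)+p^2w .
\end{aligned}
$$
Summing over the groups proves (b).

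*Part (b) for $k$ implies part (a) for $k$.* Remove the large rectangles, and apply (4) to the first $q+1$ classes of the rest, or to all classes if there are fewer. If nothing remains, we are done, because $\min(r,q+1)\le\alpha_k(r)+q$.

Otherwise, at most $r-q-1$ classes remain. Their sizes are at most $4^{-q}w$ by (3), so (b) applies to them. The total coefficient of $p^2w$ is at most
$$(q+1)+\alpha_k(r)-\alpha_k(q+1)+1\le\alpha_k(r)+q,$$
since $\alpha_k(q+1)\ge\alpha_k(3)=2$. ∎

**Theorem 1.** For every $k\ge3$ and every instance,
$$P_k\le10\sigma+(\alpha_k(n)+4)L_1+L_2\le\alpha_k(n)L_1+9P^*.$$
In particular, $P_k\le(\alpha_k(n)+9)P^*$, and $P_{\alpha(n)}\le12P^*$.

*Proof.* Use Lemma 3(a) with $p=1$ and $q=4$, and then Lemma 1. ∎

A bounded number of further stages brings the cost arbitrarily close to $P_G$.

**Theorem 2.** For $0<\varepsilon\le1$, there is an integer $K_\varepsilon=O(\varepsilon^{-3}\log(2/\varepsilon))$ such that $P_{\alpha(n)+K_\varepsilon}\le(1+\varepsilon)P_G$ for every region and every instance.

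*Proof.* Take an optimal guillotine layout, and call a piece *compound* if it contains at least two rectangles. We may assume that every compound piece present after a stage $j\ge1$ is cut at stage $j+1$. If one is not, all later cuts inside it can be made two stages earlier.

Let $V_j$ be the total half-perimeter of the pieces after stage $j$. Cutting a piece into $m$ parts by cuts of length $w$ adds $(m-1)w$ to this total. Hence $V_j$ is non-decreasing and at most $P_G$.

Consider the compound pieces after a stage $j\ge2$. Let $W_j$ be the sum of their sides parallel to the cuts of stage $j+1$, and let $H_j$ be the sum of their other sides. Each of these pieces is cut at the next stage, so $W_j\le V_{j+1}-V_j$. Each comes from a piece that was cut into $m\ge2$ parts, and $mw\le2(m-1)w$, so $H_j\le2(V_j-V_{j-1})$. By averaging, for any $K\ge1$ there is $j\in\{2,\dots,K+1\}$ with
$$W_j+H_j\le3P_G/K .$$

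Keep the first $j$ stages. Inside each compound piece, use Lemma 3(a) with $k=\alpha(n)$, $p=\lceil8/\varepsilon\rceil$ and $q=4+\lceil3\log_2p\rceil$. Then $c_q\le2+\varepsilon$, whereas the set $S$ of rectangles in the piece previously cost at least $2\sigma(S)$. The new layout has at most $K+1+\alpha(n)$ stages and costs at most
$$(1+\varepsilon/2)P_G+3p^2(q+3)P_G/K .$$
It remains to take $K=\lceil6p^2(q+3)/\varepsilon\rceil$ and $K_\varepsilon=K+1$. ∎

## 4 Lower bound results

Our hard instances consist of a set $S$ of tiny rectangles and one *filler* of area $L_1L_2-a(S)$. They are cheap when the number of stages is unlimited.

**Lemma 4.** If $0<\sigma(S)<d$, the instance formed by $S$ and its filler satisfies $P_G\le Q+16\sigma(S)$.

*Proof.* Cut off a strip with sides $d$ and $t=a(S)/d$. We have $t\le\sigma(S)^2/d\le\sigma(S)<D$. The filler takes the rest of the region and costs $d+D-t$. By Theorem 1 with $k=\alpha(|S|)$, the strip can be filled at cost $P_k(S,t)\le10\sigma(S)+7t+d$. ∎

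For two stages, we use the following fact from Bui et al. (2018, Section 3): when the rectangles are sorted by area, some optimal two-stage layout has layers consisting of consecutive rectangles.

**Theorem 3.** For a fixed region and $n\to\infty$, there are instances with at most $n$ rectangles such that
$$P_2\ge(1-o(1))\,L_1\frac{\ln n}{2\ln\ln n},\qquad P_G\le Q+o(1).$$

*Proof.* Let $B=\lceil\ln^2n\rceil$ and $m=\lfloor\log_Bn\rfloor-1$, so that $m\sim\ln n/(2\ln\ln n)$. For $j=1,\dots,m$, let $S$ contain $2B^j$ rectangles of *type* $j$, each of size $L_1B^{-j-1/2}$. With the filler, there are at most $4B^m+1\le n$ rectangles. Since $\sigma(S)=2mL_1/\sqrt B\to0$, Lemma 4 gives the bound on $P_G$.

Sort by non-increasing area, so that the filler comes first, and take an optimal two-stage layout with consecutive layers. For $j<m$, let window $j$ consist of the last $B^j$ rectangles of type $j$ and the first $B^{j+1}$ rectangles of type $j+1$. The windows are disjoint intervals of the sorted list. There are two cases.

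- Window $j$ lies in one layer. Its rectangles of type $j$ give this layer a height of at least $L_1B^{-j-1}$. Hence the heights of its rectangles of type $j+1$ sum to at least $L_1$.
- Otherwise, some layer starts within window $j$. The lengths in that layer sum to $L_1$.

No length or height is counted for two windows, so $P_2\ge(m-1)L_1$. ∎

For three or more stages we assume no such ordering property, and we count pieces instead. For integers $u\ge2$, define
$$N(u)=2^{7u^2},\qquad g(u)=2^{16u^2},\qquad F_2(u)=2N(u),\qquad F_{\ell+1}(u)=F_\ell^{(N(u))}(u),$$
where a superscript in parentheses denotes iteration. Note that $F_\ell(u)>u$.

**Lemma 5.** For all $\ell\ge2$ and $u\ge2$, we have $g(F_\ell(u))\le A_\ell(g(u))$.

*Proof.* For $\ell=2$, we have $\log_2g(F_2(u))=2^{14u^2+6}\le g(u)$.

Assume the claim for $\ell$, and write $g=g(u)$ and $N=N(u)$. Since $N\le g/2$, we have $g\le2^{g-N}\le A_{\ell+1}(g-N)$. Therefore
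$$g(F_{\ell+1}(u))\le A_\ell^{(N)}(g)\le A_\ell^{(N)}\big(A_{\ell+1}(g-N)\big)=A_{\ell+1}(g).\qquad∎$$

**Theorem 4.** Scale the region so that $D=1$. Let $k\ge3$ and $x=\alpha_k(n)$, and assume that $x\ge11$ and $2^{1-x}<d$. Then some instance with at most $n$ rectangles satisfies
$$P_k\ge L_1\,(x-\alpha_k(x)-2),\qquad P_G\le Q+2^{5-x}.$$

*Proof.* Put $y=\alpha_k(x)+2$, so that $y<x$. Since $16x^2\le2^x$, (1) gives
$$g(x)\le A_k(y)\le A_k(x-1)<n.$$
Let $z\ge x$ be the largest integer with $g(z)\le n$. For $j=x,\dots,z$, let $S$ contain $4^{j^2}$ rectangles of *type* $j$, each of size $2^{-j}4^{-j^2}$. With the filler, there are at most $1+z4^{z^2}\le g(z)\le n$ rectangles. Since $\sigma(S)\le2^{1-x}$, Lemma 4 gives the bound on $P_G$.

Consider any $k$-stage layout. As $L_1\le1$, we may assume that its cost is at most $x$. We show that it has at least $x-y$ layers, each of which contributes at least $L_1$ to the cost.

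Call the pieces present after stage $k-\ell$ the *nodes of level $\ell$*. They form a tree, in which an uncut piece has one child. The rectangles have level $0$ and the layers have level $k-1$. We use three simple facts:

- the half-perimeters on any level sum to at most $x$;
- each child has one side equal to a side of its parent;
- both sides of a node are at least its area, because $D=1$.

The *label* of a node is the smallest type that it contains, or $\infty$ if it contains only the filler.

*Claim 1. For $u\ge x$, the nodes of any one level with label at most $u$ have fewer than $N(u)$ children in total.*

Such a node has area at least $2^{-2u-4u^2}$, so each of its children has at least this half-perimeter. The number of children is thus at most $x\,2^{2u+4u^2}<N(u)$.

*Claim 2. If $u\ge x$ and $2u\le z$, the rectangles of types $u,\dots,2u$ meet more than $u$ nodes of level $1$.*

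Suppose not. For each of these $u+1$ types, choose a node of level $1$ containing at least a fraction $1/u$ of the rectangles of that type. Two types $i<j$ choose the same node. Because of type $i$, this node has area at least $4^{-i-i^2}/u$. Because of type $j$, it has at least $4^{j^2}/u$ children. These children cost at least
$$4^{j^2-i^2-i}/u^2\ \ge\ 4^{u+1}/u^2\ >\ u\ \ge\ x,$$
a contradiction.

*Claim 3. If $2\le\ell\le k-1$, $u\ge x$ and $F_\ell(u)\le z$, then some node of level $\ell$ has its label in $(u,F_\ell(u)]$.*

It suffices to find $N(u)$ distinct nodes of level $\ell-1$ with labels at most $F_\ell(u)$. By Claim 1, one of them then has a parent with label greater than $u$, and the label of this parent is at most $F_\ell(u)$.

For $\ell=2$, such nodes are given by Claim 2 with $N(u)$ in place of $u$. For $\ell>2$, apply Claim 3 inductively to the $N(u)$ disjoint intervals
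$$\big(F_{\ell-1}^{(e)}(u),\,F_{\ell-1}^{(e+1)}(u)\big],\qquad 0\le e<N(u).$$
This proves Claim 3.

Finally, let $u_0=x$ and $u_{e+1}=F_{k-1}(u_e)$. Lemma 5 gives $g(u_e)\le A_k(y+e)$ by induction on $e$. For $e\le x-y-1$ this is less than $n$, so $u_e\le z$. By Claim 3, each interval $(u_{e-1},u_e]$ with $1\le e\le x-y-1$ contains the label of a layer. One more layer has label $x$. Hence there are at least $x-y$ layers. ∎

## 5 The price of k stages

We now show that the lower bounds of Section 4 are tight. The region is fixed throughout. Instances with at most two rectangles have $P_2=P^*$, so in the upper bounds we may assume at least three rectangles and use $P^*\ge Q$. Since Section 4 compares $P_k$ with $P_G$, Theorems 5 and 6 also hold with $P_G$ in place of $P^*$.

### 5.1 Two stages

**Theorem 5.** As $n\to\infty$,
$$\rho_2(n)=(\gamma+o(1))\frac{\ln n}{2\ln\ln n}.$$

*Proof.* The lower bound is Theorem 3. For the upper bound, fix $b\in(1,n)$ and divide the rectangles as follows.

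- A rectangle of size greater than $L_1/b$ gets its own layer, at cost at most $bs_i+a_i/L_1$.
- The rectangles of size at most $L_1/n$ share one layer. Its height is at most $L_1/n$, so it costs at most $2L_1$.
- The other sizes lie in at most $\lceil\ln n/(2\ln b)\rceil$ intervals $(s/b^2,s]$, with $s=L_1/b,\,L_1/b^3,\dots$ Let $C$ be the set of rectangles in one interval. Lemma 2 with $\tau=s/b$ gives it a cost of at most
$$2|C|s/b+b\,a(C)/s+L_1\le3b\,\sigma(C)+L_1.$$

Summing and using Lemma 1, we obtain
$$P_2\le3b\sigma+L_2+L_1\Big(\frac{\ln n}{2\ln b}+3\Big),\qquad \frac{P_2}{P^*}\le\gamma\,\frac{\ln n}{2\ln b}+\frac{3b}2+3 .$$
The choice $b=\ln n/(\ln\ln n)^2$ completes the proof. ∎

The same proof improves the known dependence on $R=a_1/a_n$. Omit the second step and continue the intervals indefinitely. At most $2+\ln R/(4\ln b)$ of them are occupied. Taking $b=\sqrt{\ln R}$ gives $P_2/P^*=O(\log R/\log\log R)$ for large $R$, in place of $O(\sqrt R)$.

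### 5.2 Three or more stages

**Theorem 6.** For all $k\ge3$ and $n\ge2$,
$$\rho_k(n)=\gamma\big(\alpha_k(n)-\alpha_k(\alpha_k(n))\big)+O(1),$$
where the implied constant depends only on $L_1/L_2$.

*Proof.* Scale so that $D=1$, which gives $1\le Q\le3$, and let $x=\alpha_k(n)$. By Theorem 1, $1\le\rho_k(n)\le x+9$. We may therefore assume that $x$ exceeds a large constant depending only on $d$. Theorem 4 then gives
$$\rho_k(n)\ge\gamma\,(x-\alpha_k(x)-2)(1-2^{5-x})\ge\gamma\,(x-\alpha_k(x))-3 .$$

For the upper bound, take any instance and distinguish two cases.

*Case $a_3\ge x^{-1/2}$.* Theorem 1 and Lemma 1 give
$$\frac{P_k}{P^*}\le\frac{L_1x}{Q+x^{-1/2}}+9\le\gamma\Big(x-\frac{\sqrt x}4\Big)+9\le\gamma\,(x-\alpha_k(x))+9,$$
where the last step uses $\alpha_k(x)\le\lceil\log_2x\rceil$.

*Case $a_3<x^{-1/2}$.* Give each of the two largest rectangles its own layer, at total cost at most $2L_1+L_2$. Let $q=\lceil\frac1{10}\log_2x\rceil$. As $x$ is large, $q\ge6$, and all other sizes are at most $x^{-1/4}\le4^{-q}L_1$. We have $q+n\le2^n$ and $x\le2^{10q}\le2^{2^q}$. By (1),
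$$\alpha_k(q+n)\le x+1,\qquad \alpha_k(q+1)\ge\alpha_k(x)-2 .$$
Applying Lemma 3(b) with $p=1$ to the other rectangles yields
$$P_k\le10\sigma+L_1\,(x-\alpha_k(x)+6)+L_2 .$$
By Lemma 1, $P_k/P^*\le\gamma\,(x-\alpha_k(x))+11$. ∎

Since these bounds are uniform in $k$, they also give the number of stages needed for a prescribed ratio.

**Theorem 7.** Fix $C>1$. Let $k_C(n)$ be the least $k$ such that $P_k\le C\,P_G$ for all instances with at most $n$ rectangles. For all sufficiently large $n$,
$$\alpha(n)-2\le k_C(n)\le\alpha(n)+O_C(1).$$
If moreover $C\ge13$, then $k_C(n)\in\{\alpha(n)-2,\ \alpha(n)-1\}$.

*Proof.* The first upper bound follows from Theorem 2. For $k=\alpha(n)-1$, we have $n\le A_{k+1}(3)=A_k(4)$, so Theorem 1 gives $P_k\le13P^*$.

For $k=\alpha(n)-3$, we have
$$n>A_{k+2}(3)=A_{k+1}(4)=A_k(A_{k+1}(3)).$$
Thus $\alpha_k(n)>A_{k+1}(3)$, which tends to infinity with $n$. By Theorem 4, the worst-case value of $P_k/P_G$ also tends to infinity. ∎

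## 6 Number of stages for the other objectives

For PERI-MAX, two stages already give a constant ratio. The factor $2/\sqrt3$ is due to Beaumont et al. (2002) for a square, and to Nagamochi and Abe (2007) for any region with no limit on the stages. For completeness, we give the short two-stage argument for any region.

**Proposition 1.** Every instance has a two-stage layout whose largest perimeter is at most $2/\sqrt3$ times the minimum over all layouts.

*Proof.* Let $s=\sqrt{a_1}$. If $s\ge d$, make all cuts parallel to the short side of the region. The largest half-perimeter is then $d+a_1/d$. This is optimal, since rectangle $1$ always has a side $t\le d$, and $t+a_1/t$ decreases on $(0,s]$.

If $s<d$, form layers as in Lemma 2, in order of non-increasing area and with $\tau=s/\sqrt3$. A completed layer either has one rectangle and height at most $s<2\tau$, or has only rectangles that each add less than $\tau$ to its height. In both cases its height lies in $[\tau,2\tau]$.

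At least one layer is completed, since $L_2>\tau$. Merge any incomplete layer with a completed one. All heights $t$ now lie in $[\tau,3\tau]$, so all half-perimeters are at most $t+s^2/t\le4s/\sqrt3$. The optimum is at least $2s$. ∎

ASPECT-RATIO lies at the other extreme. Up to a reflection, every guillotine layout of a square needs at most $n-1$ stages, and none of them can be spared.

**Theorem 8.** Let the region be a square and let $n\ge3$. Over instances with $n$ rectangles, the ratio between the optimal ASPECT-RATIO values with $n-2$ stages and with $n-1$ stages is unbounded.

*Proof.* In the unit square, let $a_i=\delta^{2i-3}$ for $2\le i\le n$, let $a_1$ be the remaining area, and let $\delta\to0$. If stage $i$ cuts off rectangle $i$ for $i=1,\dots,n-1$, then each rectangle $i\ge2$ has sides asymptotic to $\delta^{i-2}$ and $\delta^{i-1}$. The largest aspect ratio is $(1+o(1))/\delta$.

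Now fix $c$, and consider any $k$-stage layout with all aspect ratios at most $c/\delta$. The sides of rectangle $i$ are $\Omega(\delta^{i-1})$ for all $i$, and $O(\delta^{i-2})$ for $i\ge2$. Let $t_i$ be the first stage after which $i$ is the largest rectangle of its piece, with $t_1=0$.

For $i\ge2$, this piece has area at most $2a_i$. Its sides are therefore at most twice those of rectangle $i$, and so are $O(\delta^{i-2})$. The largest rectangle of its parent is some $j<i$, so the side inherited from the parent is $\Omega(\delta^{j-1})$. For small $\delta$, this forces $j=i-1$, and hence $t_i>t_{i-1}$. It follows that $k\ge t_n\ge n-1$. Since $c$ is arbitrary, the ratio is unbounded. ∎

## 7 Conclusions

The three objectives respond very differently to a limit on the number of stages. In a square, a bounded loss needs two stages for the largest perimeter, $\alpha(n)+O(1)$ for the sum of the perimeters, and $n-1$ for the largest aspect ratio. For the sum, we determined the price of two stages asymptotically, and that of any larger number up to an additive constant. The hard instances need an enormous range of areas, which is consistent with the practical use of two-stage layouts.

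Two questions remain open. We do not know the true growth of $K_\varepsilon$ in Theorem 2. We also do not know whether a similar hierarchy governs the total surface area when a box in dimension three or more is cut into boxes of given volumes.

## References

- N. Alon, H. Kaplan, G. Nivasch, M. Sharir, S. Smorodinsky (2008). Weak ε-nets and interval chains. *Journal of the ACM* 55.
- N. Alon, B. Schieber (1987). Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University.
- N. Bansal, A. Lodi, M. Sviridenko (2005). A tale of two dimensional bin packing. *Proc. FOCS*.
- O. Beaumont, V. Boudet, F. Rastello, Y. Robert (2001). Matrix multiplication on heterogeneous platforms. *IEEE Transactions on Parallel and Distributed Systems* 12.
- O. Beaumont, V. Boudet, F. Rastello, Y. Robert (2002). Partitioning a square into rectangles: NP-completeness and approximation algorithms. *Algorithmica* 34.
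- Q. T. Bui, T. Vidal, M. H. Hà (2018). On three soft rectangle packing problems with guillotine constraints. arXiv:1805.03631.
- R. Gajjala, R. Raman, S. Ray (2026). Guillotine cuts for rectangle packings and independent sets. arXiv:2612.06102.
- P. C. Gilmore, R. E. Gomory (1965). Multistage cutting stock problems of two and more dimensions. *Operations Research* 13.
- J. Ketonen, R. Solovay (1981). Rapidly growing Ramsey functions. *Annals of Mathematics* 113.
- A. Khan, A. Maiti, A. Sharma, A. Wiese (2021). On guillotine separable packings for the two-dimensional geometric knapsack problem. arXiv:2103.09735.
- R. Mohammadi, M. Behroozi (2023). A divide and conquer approximation algorithm for partitioning rectangles. arXiv:2308.16899.
- H. Nagamochi, Y. Abe (2007). An approximation algorithm for dissecting a rectangle into rectangles with specified areas. *Discrete Applied Mathematics* 155.
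- S. S. Seiden, G. J. Woeginger (2005). The two-dimensional cutting stock problem revisited. *Mathematical Programming* 102.
- A. C. Yao (1982). Space-time tradeoff for answering range queries. *Proc. STOC*.
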